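\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\gfp}{\mathrm{gfp}}

\title{A Direct Soundness Proof for\\ Structural Resolution with Co-inductive Loop Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Li's theorem that co-inductive structural resolution is sound for definite programs: all ground instances of an answer computed by a refutation lie in the greatest complete Herbrand model. The proof rests on one observation. After the refutation has been instantiated, the first step that resolves any given atom cannot be a loop detection.
\end{abstract}

\section{Introduction}

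Co-inductive logic programming reads a program by its greatest fixed point, so that an atom may be true by virtue of an infinite proof. Co-SLD resolution \cite{SMBG,Simon,AD} finds some of these proofs in finite time by \emph{loop detection}, which discharges a subgoal when it unifies with one of its ancestors. Structural resolution \cite{KJS} separates the matching steps of a derivation from the steps that instantiate the goal, and is used to study productivity \cite{KL}.

Li \cite{Li} combined the two into \emph{co-inductive structural resolution} (co-S-resolution) and proved it sound for the greatest complete Herbrand model. That proof uses three preservation lemmas to translate a refutation into an auxiliary calculus, translates the result into co-SLD resolution, and then cites the soundness of co-SLD resolution. The co-inductive part of the argument is inside the cited theorem.

Here we prove Li's theorem from the definitions. We instantiate the refutation so that all its goals are ground, and we ask how each of its atoms is resolved \emph{for the first time}. Loop detection only applies to an atom that has been resolved before, so the first resolution uses a program clause. The atoms of the refutation therefore form a post-fixed point of the immediate consequence operator. The argument needs no auxiliary calculus, no proof trees, no transformation of one derivation into another, and no earlier soundness theorem. Two ingredients come from \cite{Li}: the way the goals are instantiated, and an informal suggestion that the atoms of a proof should form a post-fixed point.

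Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cos} recalls the two semantics and proves the theorem. Section~\ref{sec:related} compares the proof with earlier ones and notes two by-products.

\section{Preliminaries}\label{sec:prelim}

Terms and atoms are finite or infinite trees \cite{Courcelle,Lloyd} over a fixed signature. As usual there is at least one ground term, a constant being added if necessary. A \emph{program} $P$ is a set of definite clauses $B_0\leftarrow B_1,\ldots,B_m$ with $m\geq 0$.

\begin{defn}[Substitution]
A \emph{substitution} maps variables to terms. It is \emph{ground} if it maps every variable to a ground term. The identity substitution is $\epsilon$. Composition is written from left to right, so that $t(\theta\eta)=(t\theta)\eta$. Substitutions act on clauses, pairs, lists and sets componentwise.
\end{defn}

If $\gamma$ is ground, then so is $\theta\gamma$ for every $\theta$. The ground instances of an atom or clause $E$ are the expressions $E\gamma$ with $\gamma$ ground.

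\begin{defn}[$T'_P$ Operator]
For a set $I$ of finite or infinite ground atoms, $T'_P(I)$ is the set of heads of those ground instances of clauses of $P$ whose body atoms all belong to $I$.
\end{defn}

\section{Co-inductive Structural Resolution}\label{sec:cos}

\subsection{Declarative Semantics}

\begin{defn}[Greatest Complete Herbrand Model]\label{def:gfp}
The \emph{greatest complete Herbrand model} of $P$ is
\[
\gfp(T'_P)=\bigcup\{I\mid I\subseteq T'_P(I)\}.
\]
An atom with variables is said to be in this model when all its ground instances are.
\end{defn}

\subsection{Operational Semantics}

A \emph{goal} is a finite list of pairs $(A,S)$. The atom $A$ is a \emph{subgoal}, and $S$ is a set of atoms called its \emph{hypotheses}. We omit the leading $\leftarrow$ of a goal and write $\square$ for the empty goal.

\begin{defn}[Co-S-Resolution]\label{def:rules}
Let $G=L,(A,S),R$ be a goal with a selected pair $(A,S)$, where $L$ and $R$ are lists of pairs. A \emph{step} takes $G$ to $G'$ by one of the rules below. In the first two, $B_0\leftarrow B_1,\ldots,B_m$ is a variant of a clause of $P$.
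\begin{enumerate}
\item (Rewriting Reduction) If $B_0\mu=A$ for a substitution $\mu$, called the \emph{matcher}, then
\[
G'=L,\,(B_1\mu,S\cup\{A\}),\ldots,(B_m\mu,S\cup\{A\}),\,R.
\]
\item (Substitution Reduction) If $B_0\theta=A\theta$, then $G'=G\theta$.
\item (Loop Detection) If $A\theta=B\theta$ for some $B\in S$, then $G'=(L,R)\theta$.
\end{enumerate}
The \emph{substitution of the step} is $\epsilon$ for rule 1, and $\theta$ for rules 2 and 3.
\end{defn}

\begin{defn}[Co-S-Refutation, Computed Substitution]
A \emph{co-S-refutation} of $G_0$ is a sequence of goals $G_0,\ldots,G_n$ in which all hypothesis sets of $G_0$ are empty, step $i$ takes $G_{i-1}$ to $G_i$, and $G_n=\square$. Its \emph{computed substitution} is $\theta_1\cdots\theta_n$, where $\theta_i$ is the substitution of step $i$.
\end{defn}

\begin{rmk}
Definitions 14--16 of \cite{Li} carry further conditions. Terms are rational, unifiers are finite and idempotent, clauses are renamed apart, and matchers leave the goal unchanged. Rule 2 is used only with a unifier that is not a matcher, and never twice in succession. We need none of these conditions. Every refutation in the sense of \cite{Li} is one in our sense, with the same computed substitution.
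\end{rmk}

\begin{exmp}\label{ex:run}
Let $P$ consist of $p(f(X))\leftarrow q(X)$ and $q(g(X))\leftarrow p(X)$, and let $t$ be the infinite term with $t=f(g(t))$. The goals $G_i$ below form a refutation whose computed substitution sends $Y$ to $t$. The last column shows the ground goals $H_i$ that the soundness proof will use.
\[
\begin{array}{c|c|c|l|l}
i&\text{rule}&\theta_i&G_i&H_i\\ \hline
0& & &(p(Y),\emptyset)&(p(t),\emptyset)\\
1&2&\{Y/f(U)\}&(p(f(U)),\emptyset)&(p(t),\emptyset)\\
2&1&\epsilon&(q(U),\{p(f(U))\})&(q(g(t)),\{p(t)\})\\
3&2&\{U/g(V)\}&(q(g(V)),\{p(f(g(V)))\})&(q(g(t)),\{p(t)\})\\
4&1&\epsilon&(p(V),\{p(f(g(V))),q(g(V))\})&(p(t),\{p(t),q(g(t))\})\\
5&3&\{V/t\}&\square&\square
\end{array}
\]
In the last column $p(t)$ is resolved twice, by a clause at step 2 and by loop detection at step 5.
\end{exmp}

\subsection{Soundness Proof}

The following is Theorem 2 of \cite{Li}. The statement there says ``derivation'', but computed substitutions are defined in \cite{Li} only for refutations.

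\begin{thm}[Soundness]\label{thm:sound}
Let $P$ be a program, and let $G_0$ have a co-S-refutation with computed substitution $\sigma$. Then, for every ground substitution $\gamma$, all subgoals of $G_0\sigma\gamma$ belong to $\gfp(T'_P)$.
\end{thm}

\begin{proof}
Let $G_0,\ldots,G_n$ be the refutation. For $0\le i\le n$ put
\[
\tau_i=\theta_{i+1}\cdots\theta_n\gamma,\qquad H_i=G_i\tau_i .
\]
Each $\tau_i$ is ground, $\tau_{i-1}=\theta_i\tau_i$, and $H_0=G_0\sigma\gamma$. Let step $i$ select $(A,S)$, and write $(\bar A,\bar S)$ for the corresponding pair $(A,S)\tau_{i-1}$ of $H_{i-1}$. By Definition~\ref{def:rules}, $H_i$ arises from $H_{i-1}$ as follows.
\begin{enumerate}
\item Under rule 1, $\tau_{i-1}=\tau_i$, and $(\bar A,\bar S)$ is replaced by the pairs $(B_j\mu\tau_i,\bar S\cup\{\bar A\})$ for $1\le j\le m$. Since $B_0\mu=A$, the clause $\bar A\leftarrow B_1\mu\tau_i,\ldots,B_m\mu\tau_i$ is a ground instance of a clause of $P$.
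\item Under rule 2 nothing changes, since $H_i=G_{i-1}\theta_i\tau_i=H_{i-1}$.
\item Under rule 3, $(\bar A,\bar S)$ is deleted, and $\bar A=A\theta_i\tau_i=B\theta_i\tau_i\in\bar S$.
\end{enumerate}
In cases 1 and 3 we say that the step \emph{resolves} $\bar A$.

Let $I$ be the set of all subgoals of $H_0,\ldots,H_n$, and let $C\in I$. Since $H_n$ is empty, some step resolves $C$. Take the first such step. Hypothesis sets start empty and gain only atoms that have been resolved, so $C$ is not yet a hypothesis, and case 3 is impossible. The step therefore falls under case 1, which gives a ground clause instance with head $C$ and body in $I$. Hence $I\subseteq T'_P(I)$. By Definition~\ref{def:gfp}, $I\subseteq\gfp(T'_P)$, and $I$ contains the subgoals of $H_0$.
\end{proof}

\section{Related Work and Conclusion}\label{sec:related}

The closest work is \cite{Li} itself, and we owe it two things. Applying to each goal the unifiers computed after it is the device of its Lemmas 1--3, where it is credited to an idea of Simon \cite{Simon}. In addition, Example 10.1 of \cite{Li} checks, for one co-SLD refutation, that the nodes of an instantiated proof tree form a post-fixed point. It asserts without proof that the reasoning is general, and the soundness proof in \cite{Li} does not use it. Our choice of the first resolving step proves the general assertion on the sequence of goals as given. One need not assemble a tree, or follow a hypothesis back to a particular ancestor. The broader idea that the goals visited by a successful search form a post-fixed point is also familiar from algorithms for recursive subtyping \cite{GLP}.

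Li's proof ends by citing the soundness of co-SLD resolution, for which several proofs are available. As described in \cite[Sec.~4]{Li}, Simon's proof \cite{Simon} uses co-induction together with a lemma that produces a new derivation for the instantiated goal. Ancona and Dovier \cite{AD} unfold a refutation into an infinite derivation and apply the theory of Jaffar and Stuckey \cite{JS}.

Later proofs treat extensions of co-SLD resolution in big-step form. Ancona, Dagnino and Zucca \cite{ADZ} apply co-induction to the set of all ground instances of computed answers. They must then show that the body atoms used in a successful derivation have successful derivations of their own, starting without hypotheses. Dagnino, Ancona and Zucca \cite{DAZ} rely on Dagnino's equivalence between finite proofs with circular hypotheses and regular proof trees \cite{Dagnino}. This route also gives a completeness theorem for the regular semantics, which we do not address. Farka, Komendantskaya and Hammond \cite{FKH} use the downward iterates of the consequence operator for a calculus with matching only and without existential variables. To obtain Theorem~\ref{thm:sound} from the co-SLD results, one still has to translate co-S-refutations into the calculus concerned. Our proof avoids both that translation and the construction of new derivations, because its post-fixed point is a finite set read off from the one refutation at hand.

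As a first by-product, the same argument proves co-SLD resolution sound. That calculus keeps rule 3 and replaces rules 1 and 2 by a single rule: if $B_0\theta=A\theta$, then
\[
G'=\big(L,\,(B_1,S\cup\{A\}),\ldots,(B_m,S\cup\{A\}),\,R\big)\theta ,
\]
and the substitution of the step is $\theta$. Such a step replaces $(\bar A,\bar S)$ by the pairs $(B_j\tau_{i-1},\bar S\cup\{\bar A\})$, where $\bar A=B_0\tau_{i-1}$. This is case 1 with $\tau_{i-1}$ in place of $\mu\tau_i$, and the rest of the proof is unchanged.

The second by-product concerns Li's intermediate result \cite[Theorem 1]{Li}. It says that $G_0\sigma$ can be refuted using only rewriting steps, identity steps and loop detections with unifier $\epsilon$. This follows from our three cases with $\gamma$ omitted, provided that a matcher may bind variables occurring only in the clause body. In case 1, take a fresh variant of the clause and send its variables to the corresponding values of $\mu\tau_i$. Case 2 is an identity step, and case 3 is a loop detection with $\epsilon$.

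The proviso is needed. For the program $\{p\leftarrow q(X),\ q(a)\leftarrow\}$, the goal $(p,\emptyset)$ is refuted by rules 1, 2, 1. If matchers bind only variables of the head, as a remark in \cite[Sec.~2]{Li} intends, then a derivation without rule 2 is stuck at $q(X)$. Theorem~\ref{thm:sound} holds under either convention, since its proof never requires $H_0,\ldots,H_n$ to be a derivation.

In conclusion, soundness uses two facts about a refutation: it resolves every subgoal, and it admits an atom as a hypothesis only after resolving that atom with a clause.

\begin{thebibliography}{99}

\bibitem{ADZ} D. Ancona, F. Dagnino and E. Zucca (2017): \emph{Extending Coinductive Logic Programming with Co-Facts}. arXiv:1709.04901.

\bibitem{AD} D. Ancona and A. Dovier (2015): \emph{A Theoretical Perspective of Coinductive Logic Programming}. Fundamenta Informaticae 140(3--4), pp.~221--246.

\bibitem{Courcelle} B. Courcelle (1983): \emph{Fundamental Properties of Infinite Trees}. Theoretical Computer Science 25(2), pp.~95--169.

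\bibitem{Dagnino} F. Dagnino (2021): \emph{Foundations of Regular Coinduction}. Logical Methods in Computer Science 17(4). arXiv:2006.02887.

\bibitem{DAZ} F. Dagnino, D. Ancona and E. Zucca (2020): \emph{Flexible Coinductive Logic Programming}. Theory and Practice of Logic Programming 20(6). arXiv:2008.02140.

\bibitem{FKH} F. Farka, E. Komendantskaya and K. Hammond (2016): \emph{Coinductive Soundness of Corecursive Type Class Resolution}. arXiv:1608.05233.

\bibitem{GLP} V. Gapeyev, M. Y. Levin and B. C. Pierce (2002): \emph{Recursive Subtyping Revealed}. Journal of Functional Programming 12(6), pp.~511--548.

\bibitem{JS} J. Jaffar and P. J. Stuckey (1986): \emph{Semantics of Infinite Tree Logic Programming}. Theoretical Computer Science 46, pp.~141--158.

\bibitem{KJS} E. Komendantskaya, P. Johann and M. Schmidt (2015): \emph{Structural Resolution: a Framework for Coinductive Proof Search and Proof Construction in Horn Clause Logic}. arXiv:1511.07865.

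\bibitem{KL} E. Komendantskaya and Y. Li (2017): \emph{Productive Corecursion in Logic Programming}. Theory and Practice of Logic Programming 17(5--6). arXiv:1707.01541.

\bibitem{Li} Y. Li (2017): \emph{Structural Resolution with Co-inductive Loop Detection}. Post-proceedings of CoALP-Ty 2016, EPTCS. arXiv:1703.08336.

\bibitem{Lloyd} J. W. Lloyd (1987): \emph{Foundations of Logic Programming}, 2nd edition. Springer.

\bibitem{Simon} L. Simon (2006): \emph{Extending Logic Programming with Coinduction}. Ph.D. thesis, University of Texas at Dallas.

\bibitem{SMBG} L. Simon, A. Mallya, A. Bansal and G. Gupta (2006): \emph{Coinductive Logic Programming}. In: ICLP 2006, LNCS 4079, pp.~330--345.

\end{thebibliography}
\end{document}
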